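\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bO}{\boldsymbol{0}}

\begin{document}

\title{\bf Intersection Balance Criteria for Rerandomization and Their Approximate Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rerandomization criteria that check several imbalance measures separately are generally inadmissible. We ask how much they lose. We work with the limiting normal distribution of covariate contrasts, and compare mean squared imbalances at a given acceptance probability. With orthogonal tiers, no competitor improves all tiers by the factor $\pi e/6\approx1.42$, and this constant is sharp. With correlated covariates, a balance table with small acceptance probability can be beaten on every one of its rows by an arbitrarily large factor. This can happen only if some checks are nearly redundant. For any covariate correlation and any criterion, a table on a subset of the covariates accepts at least as often and has at most $6$ times the risk on every covariate. For general squared seminorms, such as overlapping Mahalanobis distances, the same holds with the factor $64$. Random thresholds lower these factors to $2.13$ and $e$.
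\end{abstract}

\noindent{\it Keywords: Randomized experiments; balance table; complete class; log-concave distribution}

\section{Introduction}
\label{sec:intro}

Reports of randomized experiments usually contain a table comparing baseline covariates across treatment arms, and investigators often draw a new assignment when one of its rows looks bad \citep{bruhn}. \citet{mr12} turn redrawing into a formal design by fixing the acceptance rule in advance. Many later rules keep the logic of the table, in that an assignment must pass each of several checks. The checks may concern single covariates \citep{zhao}, tiers of covariates \citep{mr15}, strata \citep{wang}, or tiers of factorial effects \citep{li20}.

\citeauthor{zr} (ZR, 2024) call these rules ``intersection'' criteria, and contrast them with ``unified'' criteria, which threshold one weighted sum of the imbalance measures. ZR show that unified criteria form a complete class, and that the usual intersection criteria are inadmissible. This conclusion is qualitative. It leaves open whether a separate check for each measure wastes a few percent of the attainable precision or almost all of it. Our question is how far intersection criteria are from being admissible, and how far their class is from being complete.

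The closest earlier result is due to \citet[Section 4.2]{lu}. For orthogonalized covariates, they compare tiers with an optimally weighted Euclidean distance, to leading order as the acceptance probability of every tier tends to zero. Other authors optimize the criterion using prior information \citep{liu,han} or within quadratic forms \citep{schindl}. The last of these papers notes that the comparison with non-quadratic rules based on $p$-values is unclear. We know of no earlier answer to our question that holds at all thresholds or covers dependent checks.

We give an answer in three parts, each for the limiting normal distribution. First, with orthogonal tiers, the supremum of the factor by which all risks can be improved together is exactly $\pi e/6$. Second, for balance tables with $M$ correlated rows and acceptance probability at most $1/2$, the worst factor is $(\log M)^{1+o(1)}$, so no constant bound exists. Third, the class of intersection criteria is nevertheless complete up to a universal constant, provided that the imbalance measures are squared seminorms. The constant does not depend on the number of measures, their dependence, the dimension, or the acceptance probability.

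Section \ref{sec:review} reviews the decision problem and defines the loss that we study. Section \ref{sec:tiers} treats orthogonal tiers, and Section \ref{sec:dependent} treats dependent checks. Section \ref{sec:example} evaluates a design considered by ZR. Section \ref{sec:discussion} discusses the scope of the results. The Supplementary Material contains the longer proofs.

\section{A Review of Balance Criteria and Their Risks}
\label{sec:review}

Let the row vector $\Z\sim N(\bO,\bI)$ in $\mathbb{R}^k$ be the limit of the standardized covariate contrasts, as given by the finite population central limit theorem \citep{li17}. All probabilities and moments below refer to this limit. A balance criterion is a measurable function $\varphi:\mathbb{R}^k\to[0,1]$, giving the chance that a draw is accepted, with acceptance probability $\E[\varphi]>0$. Its risk on an imbalance measure $\zeta$ is
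\[
\E[\zeta\mid\varphi]=\E[\zeta\varphi]/\E[\varphi].
\]
Throughout, the measures $\zeta_1,\ldots,\zeta_M$ are squares of nonzero seminorms of $\Z$. This covers the squared Mahalanobis distance of any group of contrasts, and any finite maximum of such distances. An intersection criterion has the form
\[
\prod_{m=1}^M I(\zeta_m\le a_m),\qquad 0<a_m\le\infty,
\]
where $a_m=\infty$ means that $\zeta_m$ is not checked.

\begin{example}[Orthogonal tiers]
\label{ex:tiers}
Split $\Z$ into blocks of dimensions $k_1,\ldots,k_M$, and let $\zeta_m=D_m$ be the squared length of block $m$. The $D_m$ are independent $\chi^2_{k_m}$ variables. This describes the tiered, stratum-specific and factorial criteria cited above. If $\varphi$ depends only on $D_1,\ldots,D_M$, a standardized effect estimator has asymptotic variance
\begin{equation}
\label{eq:var}
1-\sum_{m=1}^M\rho_m^2+\sum_{m=1}^M\frac{\rho_m^2}{k_m}\E[D_m\mid\varphi],
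\end{equation}
where $\rho_m^2$ is its squared multiple correlation with block $m$ (ZR, Corollary 1).
\end{example}

\begin{example}[Balance table]
\label{ex:table}
Let $\zeta_m=t_m^2$, where $t_m$ is a linear function of $\Z$, such as the limiting $t$-statistic of covariate $m$. The $t_m$ may have any correlation matrix, singular or not. In this case we call an intersection criterion a \emph{table}, and the $t_m$ its \emph{rows}.
\end{example}

We define the \emph{inefficiency} of $\varphi$ as
\[
\Lambda(\varphi)=\sup_{\psi:\ \E[\psi]\ge\E[\varphi]}\ \min_{1\le m\le M}\frac{\E[\zeta_m\mid\varphi]}{\E[\zeta_m\mid\psi]}.
\]
A criterion that is admissible at its own acceptance probability has $\Lambda=1$. We call a class \emph{$C$-complete} if, for every criterion $\varphi$, it contains some $\psi$ with
\begin{equation}
\label{eq:complete}
\E[\psi]\ge\E[\varphi],\qquad \E[\zeta_m\mid\psi]\le C\,\E[\zeta_m\mid\varphi]\quad(1\le m\le M).
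\end{equation}

Competitors are controlled through the usual exponential bound. Jensen's inequality gives $\E[e^Y]\ge\E[\varphi]\exp(\E[Y\mid\varphi])$ for integrable $Y$. Hence, if $\E[\zeta_m\mid\varphi]\le r_m$ for $m$ in a set $J$, then
\begin{equation}
\label{eq:chernoff}
\E[\varphi]\le\E\exp\Big\{\sum_{m\in J}\alpha_m(r_m-\zeta_m)\Big\}\quad\text{for all }\alpha_m\ge0.
\end{equation}
The work lies in showing that intersection criteria come close to this bound.

\section{Intersection Criteria with Orthogonal Tiers}
\label{sec:tiers}

Write $\lambda_0=\pi e/6$ and $h(s)=s-1-\log s$.

\begin{theorem}
\label{thm:tiers}
Consider Example \ref{ex:tiers}, with any number of tiers of any dimensions.

\noindent(i) Let $\varphi$ be an intersection criterion and $s_m=\E[D_m\mid\varphi]/k_m$. Then $\Lambda(\varphi)\le\lambda^*<\lambda_0$, where $\lambda^*$ is the unique solution in $[1,\infty)$ of
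\begin{equation}
\label{eq:certificate}
\sum_{m=1}^M\frac{k_m}{2}\,h(s_m/\lambda)=-\log\E[\varphi].
\end{equation}

\noindent(ii) The class of intersection criteria is $\lambda_0$-complete.

\noindent(iii) No smaller constant, valid for all $M$, can replace $\lambda_0$ in (i) or (ii).
\end{theorem}

\begin{proof}
Suppose that $\E[D_m\mid\psi]\le k_m\sigma_m$ with $\sigma_m\le1$ for $m\in J$. Taking $\alpha_m=(1/\sigma_m-1)/2$ in \eqref{eq:chernoff} gives
\begin{equation}
\label{eq:budget}
\sum_{m\in J}\frac{k_m}{2}h(\sigma_m)\le-\log\E[\psi].
\end{equation}
In the other direction, Lemma \ref{lem:chi} shows that, for every $d\ge1$ and $0<a\le\infty$,
\begin{equation}
\label{eq:chi}
-\log\Pr(\chi^2_d\le a)<\frac d2\,h(s/\lambda_0),\qquad s=\E[\chi_d^2\mid\chi_d^2\le a]/d.
\end{equation}

(i) The left side of \eqref{eq:certificate} is continuous and strictly increasing in $\lambda\ge1$. It is at most the right side at $\lambda=1$ by \eqref{eq:budget}, and exceeds it at $\lambda_0$ by \eqref{eq:chi} and independence. Thus $\lambda^*<\lambda_0$. If a competitor improves all risks by a factor $\lambda\ge1$, then \eqref{eq:budget} with $\sigma_m=s_m/\lambda$ gives $\lambda\le\lambda^*$.

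(ii) Given any $\varphi$, put $\sigma_m=\E[D_m\mid\varphi]/k_m$ and $J=\{m:\lambda_0\sigma_m<1\}$. For $m\in J$, choose $a_m$ with $\E[D_m\mid D_m\le a_m]=\lambda_0k_m\sigma_m$, and leave the other tiers unchecked. The risks satisfy \eqref{eq:complete}. The acceptance probability is at least $\E[\varphi]$ by \eqref{eq:chi} and \eqref{eq:budget}.

(iii) Let all $k_m=1$, and compare the centered cube and the centered ball of probability $p$. As $p\to0$, the rescaled conditional distributions become uniform and the ratio of the volumes tends to one. The ratio of the risks therefore tends to $(M+2)V_M^{2/M}/12$, where $V_M$ is the volume of the unit ball. By Stirling's formula, this tends to $\lambda_0$ as $M\to\infty$. Finally, any intersection criterion with acceptance probability at least $p$ has a tier that passes with probability at least $p^{1/M}$. Its risk on that tier is at least that of the cube.
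\end{proof}

The calculation in (iii) is classical. Its limit is the ultimate shaping gain of communication theory \citep{forney}, and it can also be read from the expansions of \citet{lu}. The new content is that no choice of thresholds or tier dimensions does worse than this limit.

Since $1-1/\lambda_0<0.3$, no competitor lowers the risks of all tiers by $30\%$. By \eqref{eq:var}, each weighted Mahalanobis criterion recommended by ZR is matched by a tiered criterion whose asymptotic variance is at most $1.43$ times as large, for all outcomes at once.

\section{Intersection Criteria with Dependent Checks}
\label{sec:dependent}

\subsection{The Inefficiency of Balance Tables}

Theorem \ref{thm:tiers}(i) does not extend to correlated rows with any constant.

\begin{theorem}
\label{thm:bad}
Consider Example \ref{ex:table}.

\noindent(i) There is an absolute constant $c>0$ such that, for all large $M$, some table $\varphi$ with $M$ rows and $\E[\varphi]\le1/2$ satisfies
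\[
\Lambda(\varphi)\ge\frac{c\log M}{(\log\log M)^2}.
\]
Its rows can be taken linearly independent, with one common significance level.

\noindent(ii) Every table with $M$ rows and $\E[\varphi]\le1/2$ satisfies $\Lambda(\varphi)\le8e\log(8M)$.
\end{theorem}

The table in (i) has a very small acceptance probability. Its many similar rows jointly force tight balance on directions that contribute little to any single row. A competitor relaxes those directions and spends the saved probability where it helps every row. If all directions count equally as objectives, the gain is bounded again.

\begin{proposition}
\label{prop:all}
Let $\varphi$ be a table with $M\le k$ rows, such as a table on $k$ linearly independent covariates. No criterion $\psi$ with $\E[\psi]\ge\E[\varphi]$ satisfies
\[
\E[(\Z\bg)^2\mid\psi]\le\tfrac13\E[(\Z\bg)^2\mid\varphi]\quad\text{for all }\bg\in\mathbb{R}^k.
\]
\end{proposition}

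This bounds the improvement over all linear combinations whose existence is shown in Example 5 of ZR.

\subsection{An Approximately Complete Class}

We now identify a condition that rules out the behavior in Theorem \ref{thm:bad}(i). Let $J=\{m:a_m<\infty\}$ index the checks of an intersection criterion. We call the criterion \emph{$\eta$-irredundant} if each check rejects at least a fraction $\eta$ of the draws that pass all the others:
\[
\Pr\big(\zeta_m>a_m\ \big|\ \zeta_l\le a_l\text{ for all }l\in J\setminus\{m\}\big)\ge\eta,\qquad m\in J.
\]
Our main result does not need normality. It uses the following constants.
\begin{center}
\begin{tabular}{lcccc}
\hline
Imbalance measures & $\eta$ & $\kappa$ & $C_0$ & $C$\\
\hline
Squared linear functions (tables) & $e^{-3}$ & $14$ & $14/3$ & $6$\\
General squared seminorms & $e^{-2}$ & $41$ & $41$ & $64$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}
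\label{thm:main}
Suppose that $\Z$ has an even log-concave density on $\mathbb{R}^k$, and that $\zeta_1,\ldots,\zeta_M$ are squares of nonzero seminorms.

\noindent(i) Every $\eta$-irredundant intersection criterion has $\Lambda\le C_0$.

\noindent(ii) These criteria form a $C$-complete class. Specifically, let $\varphi$ be any criterion, with risks $r_m$ and acceptance probability $p$. For some $J\subseteq\{1,\ldots,M\}$,
\[
\psi=\prod_{m\in J}I(\zeta_m\le\kappa r_m)
\]
is $\eta$-irredundant and satisfies $\E[\psi]\ge p$ and $\E[\zeta_m\mid\psi]\le Cr_m$ for all $1\le m\le M$.

\noindent(iii) The set in (ii) can be chosen with $|J|\le\min\{7k,\ 20\log(1/p)\}$.
\end{theorem}

Because $e^{-3}<0.05$, a table has inefficiency below $5$ whenever each checked row rejects at least $5\%$ of the draws that the other rows accept. Part (ii) controls the unchecked measures as well as the checked ones. The bound in (iii) does not involve $M$, so a short list of checks suffices however many objectives there are.

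The set $J$ is found by a simple procedure. Start with no checks. Add a check if it rejects more than a fraction $\eta$ of the draws currently accepted. Delete a check if it rejects less than a fraction $\eta$ of the draws accepted by the others. The proof shows that these moves terminate in a valid set.

The main step compares the resulting criterion with \eqref{eq:chernoff}. We replace the indicators by exponential weights one at a time, losing a fixed factor in probability for each check. Irredundancy shows that widening all thresholds gains a fixed factor for each check. The gain covers the loss, and the number of checks drops out. Replacing slabs by Gaussian weights goes back to \citet{vaaler}; see also \citet{ballpajor}. Choosing each weight adaptively follows the capacity method of \citet{gurvits}.

\subsection{Random Thresholds}

The framework of ZR allows stochastic criteria. If the thresholds are drawn independently, and afresh for each candidate assignment, an intersection criterion becomes a product $\prod_m\psi_m(\zeta_m)$ of survival functions. This freedom gives smaller constants.

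\begin{proposition}
\label{prop:soft}
Let $\Z\sim N(\bO,\bI)$, and let $\alpha_1,\ldots,\alpha_M$ range over $[0,\infty)$.

\noindent(i) For squared seminorms, the criteria $\prod_m\exp(-\alpha_m\zeta_m)$ form an $e$-complete class.

\noindent(ii) In Example \ref{ex:table}, the criteria $\prod_m\exp(-\alpha_mt_m^4)$ form a $C$-complete class with $C=\sqrt{5e/3}<2.13$.
\end{proposition}

No class of product criteria has a universal constant below $\lambda_0$. Indeed, a fixed threshold minimizes the risk of an independent tier at a given acceptance probability, so the proof of Theorem \ref{thm:tiers}(iii) still applies.

\section{A Realistic Example}
\label{sec:example}

ZR redesign the factorial experiment of \citet{blattman} using six orthogonal tiers. Their intersection criterion has acceptance probability $0.001$. Table \ref{tab:example} lists its settings and the variance ratios
\[
s_m=\Pr(\chi^2_{k_m+2}\le a_m)/\Pr(\chi^2_{k_m}\le a_m).
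\]

\begin{table}[h]
\centering
\caption{The Intersection Criterion of ZR under the Normal Limit.}
\label{tab:example}
\begin{tabular}{ccccccc}
\hline
Tier & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$k_m$ & 8 & 106 & 28 & 4 & 53 & 14\\
$\Pr(D_m\le a_m)$ & 0.1 & 0.25 & 0.5 & 0.2 & 0.5 & 0.8\\
$s_m$ & 0.33 & 0.83 & 0.79 & 0.25 & 0.85 & 0.86\\
\hline
\end{tabular}
\end{table}

At $\lambda=1.1$, the left side of \eqref{eq:certificate} is about $7.1$, which exceeds $\log1000\approx6.91$. Under the normal limit, therefore, no criterion that accepts as often improves all six risks by a factor of $1.1$. In the simulation reported by ZR, the smallest of the six improvement factors of their unified criterion is $88.60/85.34\approx1.04$. Equation \eqref{eq:certificate} thus bounds the benefit of a redesign before any weights are chosen.

\section{Discussion and Conclusions}
\label{sec:discussion}

Inefficiency measures a simultaneous improvement in the imbalance that remains. It does not limit the gain on one favored outcome. Nor does it compare the amounts of variance removed. At acceptance probability $1/2$ and large $k$, a ball removes a fraction of order $k^{-1/2}$ of each variance, and a cube only a fraction of order $(\log k)/k$ \citep{dns}. Both variances are then close to one. Our constants are most informative when rerandomization removes a large share of the imbalance. The results concern the limiting distribution, and we make no claim about the exact randomization distribution.

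Only the constant $\pi e/6$ is shown to be sharp. For tables with arbitrary correlation, the best completeness constant lies between $\pi e/6$ and $6$ with fixed thresholds, and between $\pi e/6$ and $2.13$ with random ones. We have not determined these constants, or closed the $(\log\log M)^2$ gap in Theorem \ref{thm:bad}. Proposition \ref{prop:all} is related to the slicing theorem \citep{kl}, which compares the covariance of a convex body with that of an ellipsoid of equal volume. Our proofs do not use that theorem.

In summary, the class of intersection criteria loses at most a constant factor, although individual members can lose much more. With orthogonal tiers, every choice of thresholds has inefficiency below $\pi e/6$. With dependent checks, the inefficiency is bounded as long as each check rejects a fixed share of the draws that the others accept.

\newpage
\appendix
\section*{Supplementary Material}
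\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical Details}

We begin with the chi-square inequality used in Theorem \ref{thm:tiers}.

\begin{lemma}
\label{lem:chi}
Inequality \eqref{eq:chi} holds for every integer $d\ge1$ and $0<a\le\infty$.
\end{lemma}

\begin{proof}
The case $a=\infty$ follows from $h(1/\lambda_0)>0$. Otherwise, put $\beta=d/2$, $u=a/2$ and $P=\Pr(\chi_d^2\le2u)$. We must show that
\[
\Delta(u)=\log P+\beta h(s/\lambda_0)>0.
\]
Let a dot denote $u\,d/du$. Integration by parts gives
\[
\frac{\dot P}{P}=\frac{u^\beta e^{-u}}{\Gamma(\beta)P}=\beta(1-s).
\]
Taking logarithmic derivatives in the last equality yields $\dot s=(1-s)(u-\beta s)>0$. With $x=s/(u-\beta s)$ and $w=1-s/\lambda_0$, we obtain
\[
\dot s=\frac{s(1-s)}{x},\qquad \dot x=-(1+\beta x)(x-1+s),\qquad \dot\Delta=\beta(1-s)\frac{x-w}{x}.
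\]
At any point where $x=w$, these equations give
\begin{equation}
\label{eq:cross}
\dot x-\dot w=\frac{s(1+\beta w^2)}{\lambda_0w}\left\{\frac{w}{1+\beta w^2}-(\lambda_0-1)\right\}.
\end{equation}

We claim that $\Delta$ first strictly increases and then strictly decreases, where either phase may be empty. If $\beta\ge3/2$, then $w/(1+\beta w^2)\le1/\sqrt6<0.41<\lambda_0-1$. Every zero of $x-w$ is then a strict downcrossing, which proves the claim.

Now let $\beta\in\{1/2,1\}$. Expanding the incomplete gamma integrals at $u=0$ gives
\begin{align*}
s&=\frac{u}{\beta+1}\left\{1-\frac{u}{(\beta+1)(\beta+2)}+O(u^2)\right\},\\
x-w&=u\left\{\frac1{\lambda_0(\beta+1)}-\frac1{\beta+2}\right\}+O(u^2).
\end{align*}
Since $\lambda_0<3/2$, we have $x>w$ for small $u$. The function $w/(1+\beta w^2)$ increases on $0<w<1$, and $w$ decreases with $u$. Hence the braces in \eqref{eq:cross} are positive before some $u_0\in[0,\infty]$ and negative after it. A first zero of $x-w$ has nonpositive derivative, so no zero precedes $u_0$. Every zero after $u_0$ is a strict downcrossing. The claim follows.

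Consequently, $\Delta(u)>\min\{\Delta(0+),\Delta(\infty)\}$, where $\Delta(\infty)=\beta h(1/\lambda_0)>0$. For every $\beta$, we have $P\sim u^\beta/\Gamma(\beta+1)$ and $s\sim u/(\beta+1)$ as $u\to0$. Thus
\[
\Delta(0+)=\delta(\beta):=\beta\log\{\pi(\beta+1)/6\}-\log\Gamma(\beta+1).
\]
Here $\delta(1/2)=0$ and $\delta(1)=\log(\pi/3)>0$. Moreover,
\[
\delta(\beta+1)-\delta(\beta)=\log\frac\pi6+(\beta+1)\log\Big(1+\frac1{\beta+1}\Big)\ge\log\frac\pi3>0.
\]
So $\Delta(0+)\ge0$ for every $d$.
\end{proof}

The next lemma records two standard entropy bounds. For positive definite $\bS$, let $\mathcal K(\bS)=(\operatorname{tr}\bS-k-\log\det\bS)/2$.

\begin{lemma}
\label{lem:kl}
Let $\Z\sim N(\bO,\bI)$.

\noindent(i) If $\E[\Z^\top\Z\mid\varphi]=\bS$, or if $\E[\Z^\top\Z\mid\varphi]\preceq\bS\preceq\bI$, then $\log\E[\varphi]\le-\mathcal K(\bS)$.

\noindent(ii) If a polynomial $Y$ has nonnegative mean under $N(\bO,\bS)$, then $\log\E[e^{Y(\Z)}]\ge-\mathcal K(\bS)$.
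\end{lemma}

\begin{proof}
The log likelihood ratio $\ell=-\{\Z(\bS^{-1}-\bI)\Z^\top+\log\det\bS\}/2$ has mean $\mathcal K(\bS)$ under $N(\bO,\bS)$. In (i), $\E[\ell\mid\varphi]\ge\mathcal K(\bS)$, and $1=\E[e^\ell]\ge\E[\varphi]\exp(\E[\ell\mid\varphi])$. For (ii), write $\E[e^Y]$ as the mean of $e^{Y-\ell}$ under $N(\bO,\bS)$ and apply Jensen's inequality.
\end{proof}

We turn to the tools for Theorem \ref{thm:main}. Let $\mu$ have an even log-concave density, and let $\zeta$ be the square of a nonzero seminorm. The origin is interior to the support of $\mu$, so $\mu(\zeta\le a)>0$ for all $a>0$. We use the tail inequality
\begin{equation}
\label{eq:tail}
\mu(\zeta>s^2a)\le\mu(\zeta>a)^{1+\theta(s-1)},\qquad s\ge1,
\end{equation}
with $\theta=1/2$ in general and $\theta=1$ for a squared linear function.

The general case is the inequality $1-\mu(sA)\le\{1-\mu(A)\}^{(s+1)/2}$ for log-concave $\mu$ and symmetric convex $A$ \citep{ls,guedon}. For the linear case, marginals of log-concave functions are log-concave \citep{prekopa}. Hence $\sqrt\zeta$ has a nonincreasing log-concave density on $[0,\infty)$. Its survival function is convex and log-concave and equals one at zero, which gives \eqref{eq:tail}.

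Let $U$ be exponential with rate $L$, conditioned on $U\le1$. Define
\[
v_L=\E[U^2]\ \text{ if }\theta=1,\qquad v_L=\E\big[U^2/(2-U)^2\big]\ \text{ if }\theta=1/2.
\]
The recursion $\E[U^j]=(j/L)\E[U^{j-1}]-1/(e^L-1)$ gives $v_3=0.1348\ldots$ and $v_4=0.0970\ldots$ when $\theta=1$. When $\theta=1/2$, it gives $v_3\ge\E[U^2+U^3]/4>0.0543$.

\begin{lemma}
\label{lem:replace}
Let $\Z$ have an even log-concave density. For $L>0$ and finite thresholds $b_m>0$, $m\in J$, there exist $\alpha_m\ge0$ such that
\[
\Pr(\zeta_m\le b_m,\ m\in J)\ge(1-e^{-L})^{|J|}\ \E\exp\Big\{\sum_{m\in J}\alpha_m(v_Lb_m-\zeta_m)\Big\}.
\]
\end{lemma}

\begin{proof}
First consider one check $\zeta\le b$ under any $\mu$ with an even log-concave density. The tilted distribution $\mu_\alpha\propto e^{-\alpha\zeta}\mu$ is again even and log-concave. The probability $\mu_\alpha(\zeta>b)$ is continuous in $\alpha$, and tends to zero because it is at most $e^{-\alpha b/2}/\mu(\zeta\le b/2)$. Take the smallest $\alpha\ge0$ for which it is at most $e^{-L}$. If $\alpha=0$, the assertion is immediate.

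Otherwise $\mu_\alpha(\zeta>b)=e^{-L}$. Let $\omega(x)=x$ if $\theta=1$, and $\omega(x)=2x/(1+x)$ if $\theta=1/2$. For $0<x\le1$, inequality \eqref{eq:tail} with $a=x^2b$ and $s=1/x$ gives $\mu_\alpha(\zeta>x^2b)\ge e^{-L\omega(x)}$. Therefore
\[
\mu_\alpha(\zeta\le x^2b\mid\zeta\le b)\le\frac{1-e^{-L\omega(x)}}{1-e^{-L}}=\Pr\{\omega^{-1}(U)\le x\},
\]
and so $\E_{\mu_\alpha}[\zeta\mid\zeta\le b]\ge v_Lb$. Jensen's inequality now yields
\begin{align*}
\mu(\zeta\le b)&=\E_\mu\big[e^{\alpha(v_Lb-\zeta)}\big]\ \mu_\alpha(\zeta\le b)\ \E_{\mu_\alpha}\big[e^{\alpha(\zeta-v_Lb)}\mid\zeta\le b\big]\\
&\ge(1-e^{-L})\,\E_\mu\big[e^{\alpha(v_Lb-\zeta)}\big].
\end{align*}

For several checks, replace the indicators one at a time. At each step, take $\mu$ proportional to the density of $\Z$, multiplied by the other remaining indicators and by the exponential weights already introduced. All these factors are even and log-concave, so the one-check bound applies.
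\end{proof}

\begin{lemma}
\label{lem:key}
In the setting of Theorem \ref{thm:main}, let $\psi=\prod_{m\in J}I(\zeta_m\le a_m)$ be $\eta$-irredundant, with $J\ne\emptyset$. Then $|J|\le7k$. Moreover, if $\E[\zeta_m\mid\varphi]\le a_m/\kappa$ for all $m\in J$, then $\E[\varphi]<\E[\psi]$.
\end{lemma}

\begin{proof}
Put $P(s)=\Pr(\zeta_m\le s^2a_m,\ m\in J)$. This is the probability of a convex set dilated by $s$, so $\log P$ is concave on $(0,\infty)$ by Pr\'ekopa's theorem.

Let $\mu_m$ be the distribution of $\Z$ given that all checks other than $m$ are passed. It is even and log-concave, and $q_m=\mu_m(\zeta_m>a_m)\in[\eta,1)$. For $s>1$, the events
\[
\{a_m<\zeta_m\le s^2a_m,\ \ \zeta_l\le a_l\text{ for }l\in J\setminus\{m\}\},\qquad m\in J,
\]
are disjoint. Applying \eqref{eq:tail} to each $\mu_m$ gives
\[
\frac{P(s)-P(1)}{P(1)}\ge\sum_{m\in J}\frac{q_m-q_m^{1+\theta(s-1)}}{1-q_m}.
\]
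The function $q\log(1/q)/(1-q)$ increases on $(0,1)$. Hence the right derivative of $\log P$ at $1$ is at least $c|J|$, where
\[
c=\theta\eta\log(1/\eta)/(1-\eta).
\]
This equals $3/(e^3-1)$ for tables and $1/(e^2-1)$ in general. In both cases $c>0.1565$.

The density of $\Z$ is nonincreasing along rays, so $P(s)\le s^kP(1)$ for $s\ge1$. It follows that $c|J|\le k$, and hence $|J|\le7k$.

Take $L=4$ for tables and $L=3$ in general, and set $s=(\kappa v_L)^{-1/2}<1$. Lemma \ref{lem:replace} with $b_m=s^2a_m$, followed by \eqref{eq:chernoff}, gives $P(s)\ge(1-e^{-L})^{|J|}\E[\varphi]$. By concavity,
\begin{align*}
\log P(1)&\ge\log P(s)+(1-s)c|J|\\
&\ge\log\E[\varphi]+|J|\big\{(1-s)c+\log(1-e^{-L})\big\}.
\end{align*}
For tables, $s<0.86$, so $(1-s)c>0.021$, while $-\log(1-e^{-4})<0.019$. In general, $s<0.671$, so $(1-s)c>0.0514$, while $-\log(1-e^{-3})<0.0511$. The braces are positive in both cases.
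\end{proof}

\section{Proofs of Theorems and Propositions}

We prove Theorem \ref{thm:bad} last, because it uses Proposition \ref{prop:soft}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\psi$ be $\eta$-irredundant. If it has no checks, every competitor equals one almost surely, and $\Lambda=1$. Otherwise, $\E[\zeta_m\mid\psi]\le a_m$ for each check. For a table, $|t_m|$ has a nonincreasing conditional density on $[0,\sqrt{a_m}]$, so
\begin{equation}
\label{eq:third}
\E[t_m^2\mid\psi]\le a_m/3.
\end{equation}
A criterion that improves every risk by the factor $C_0$ thus has risk at most $a_m/\kappa$ on each check. By Lemma \ref{lem:key}, it accepts less often than $\psi$.

(ii) Put $a_m=\kappa r_m$, and define
\[
P_J=\Pr(\zeta_m\le a_m,\ m\in J),\qquad F(J)=P_J/(1-\eta)^{|J|}.
\]
Start from $J=\emptyset$, and add or delete one index as long as this strictly lowers $F$. These are the moves described in Section \ref{sec:dependent}, and they terminate because there are finitely many subsets. Let $J$ be the final set and $\psi$ its criterion.

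For $m\in J$, we have $P_J/P_{J\setminus\{m\}}\le1-\eta$, so $\psi$ is $\eta$-irredundant. Then $\E[\psi]\ge p$, by Lemma \ref{lem:key} if $J\ne\emptyset$ and trivially otherwise. For $m\notin J$, we have $P_{J\cup\{m\}}/P_J\ge1-\eta$. Hence, for every $m$, the function $T(x)=\Pr(\zeta_m>x^2a_m\mid\psi=1)$ satisfies $T(1)\le\eta$.

The accepted distribution is even and log-concave. In the general case, \eqref{eq:tail} gives
\[
\frac{\E[\zeta_m\mid\psi]}{a_m}=\int_0^\infty2xT(x)\,dx\le1+\int_1^\infty2xe^{-(x+1)}dx=1+4e^{-2}<\frac{64}{41}.
\]
For a table, $T$ is also convex, so the same ratio is at most
\[
\int_0^12x\{1-(1-e^{-3})x\}\,dx+\int_1^\infty2xe^{-3x}dx=\frac13+\frac{14}{9}e^{-3}<\frac6{14}.
\]
In both cases, $\E[\zeta_m\mid\psi]\le Cr_m$.

(iii) Since $F(J)\le F(\emptyset)=1$, we have $p\le P_J\le(1-\eta)^{|J|}$. As $-\log(1-\eta)>1/20$, this gives $|J|\le20\log(1/p)$. The bound $7k$ is in Lemma \ref{lem:key}.
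\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $\bS=\E[\Z^\top\Z\mid\varphi]$. For a unit vector $\bg$, Pr\'ekopa's theorem shows that the accepted density of $\Z\bg$ is the standard normal density times an even log-concave function. That function is nonincreasing in $|\Z\bg|$, so the variance is at most one. Thus $\bS\preceq\bI$.

Apply Lemma \ref{lem:replace} to the checked rows, with $\theta=1$, $L=3$ and $b_m=a_m$. Put $w=3v_3=0.404\ldots$. By \eqref{eq:third}, each $v_3a_m-t_m^2$ has nonnegative mean under $N(\bO,w\bS)$. Lemma \ref{lem:kl}(ii) and $M\le k$ then give
\[
\log\E[\varphi]\ge k\log(1-e^{-3})-\mathcal K(w\bS)>-0.052k-\mathcal K(w\bS).
\]
If $\E[\Z^\top\Z\mid\psi]\preceq\bS/3$, Lemma \ref{lem:kl}(i) gives $\log\E[\psi]\le-\mathcal K(\bS/3)$. Since $\operatorname{tr}\bS\le k$,
\[
\mathcal K(\bS/3)-\mathcal K(w\bS)\ge\frac k2\Big\{\log(3w)-w+\frac13\Big\}>0.06k.
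\]
Therefore $\E[\psi]<\E[\varphi]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:soft}]
Let $\varphi$ have risks $r_m$. Put $(\xi_m,R_m)=(\zeta_m,r_m)$ in (i), and $(\xi_m,R_m)=(t_m^4,3r_m^2)$ in (ii). In both cases,
\begin{equation}
\label{eq:softbound}
\E[\varphi]\le\E\exp\Big\{\sum_m\alpha_m(R_m-\xi_m)\Big\}\quad\text{for all }\alpha_m\ge0.
\end{equation}
In (i), this is \eqref{eq:chernoff}. In (ii), it follows from both parts of Lemma \ref{lem:kl} with $\bS=\E[\Z^\top\Z\mid\varphi]$, because $t_m^4$ has mean $3r_m^2$ under $N(\bO,\bS)$.

Minimize
\[
\log\E\exp\Big(-\sum_m\alpha_m\xi_m\Big)+e\sum_m\alpha_mR_m
\]
over $\alpha_m\ge0$. A minimizer exists, since \eqref{eq:softbound} bounds this function below by $\log\E[\varphi]+(e-1)\sum_m\alpha_mR_m$. Let $\psi=\exp(-\sum_m\alpha_m\xi_m)$ at a minimizer. The first-order conditions give $\E[\xi_m\mid\psi]\le eR_m$, with equality when $\alpha_m>0$.

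The functional form of the theorem of \citet{cfm} states that $x\mapsto\log\E[f(e^x\Z)]$ is concave for even log-concave $f$ and standard normal $\Z$. The $\xi_m$ are even, convex and homogeneous of a common degree. Hence
\[
H(x)=\log\E\exp\Big(-e^x\sum_m\alpha_m\xi_m\Big)
\]
is concave, and $H'(0)=-e\sum_m\alpha_mR_m$. Using \eqref{eq:softbound} with the weights $e\alpha_m$, we obtain
\[
\log\E[\varphi]\le H(1)-H'(0)\le H(0)=\log\E[\psi].
\]
This proves (i). In (ii), the accepted distribution of $t_m$ is even and log-concave, and so is a mixture of centered uniform distributions. Its fourth moment is therefore at least $9/5$ times its squared variance. Thus $\E[t_m^2\mid\psi]^2\le(5/9)\,3er_m^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bad}]
(i) Let $d=\lfloor\log_4M\rfloor\ge3$, $l=\lfloor d/\log d\rfloor$ and $k=l+d$. Write $\Z=(\boldsymbol x,\boldsymbol y)\in\mathbb{R}^l\times\mathbb{R}^d$, and take the rows
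\[
x_i+\sum_{j=1}^d\sigma_jy_j,\qquad1\le i\le l,\quad\boldsymbol\sigma\in\{-1,1\}^d.
\]
There are $l2^d\le M$ of them, and we repeat one to reach $M$. All have the same variance. With the common threshold $\epsilon^2$, the acceptance region is $\epsilon K$, where
\[
K=\{\|\boldsymbol x\|_\infty+\|\boldsymbol y\|_1\le1\}.
\]

Integrating over $\boldsymbol x$ shows that $K$ has volume $2^kl!/k!\le2^k/d!$. Under the uniform distribution on $K$, the variable $B=1-\|\boldsymbol y\|_1$ is $\operatorname{Beta}(l+1,d)$. Given $\boldsymbol y$, each $x_i$ is uniform on $[-B,B]$. Every row thus has second moment at least $\E[B]^2/3\ge(l/k)^2/3$.

For the competitor, put $\tau^2=e^3/d$ and
\[
R=\{\|\boldsymbol x\|_\infty\le\tau,\ \|\boldsymbol y\|_\infty\le\tau/\sqrt d\}.
\]
Because $d^l\le e^d$, the volume of $R$ is
\[
2^ke^{3k/2}d^{-d}d^{-l/2}>2^k(e/d)^d\ge2^k/d!.
\]
Under the uniform distribution on $R$, every row has second moment $2\tau^2/3$.

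The normal density is continuous and positive at the origin. Hence $\epsilon R$ has larger probability than $\epsilon K$ for small $\epsilon$. As $\epsilon\to0$, the ratio of the risks on each row tends to a limit of at least
\[
\frac{d\,(l/k)^2}{2e^3}\ge\frac{d}{32e^3(\log d)^2},
\]
where we used $l\ge d/(2\log d)$ and $k\le2d$. This has the stated order.

To make the rows linearly independent, fix a small $\epsilon$ and add $\delta g_m$ to row $m$, where the $g_m$ are new independent standard normal coordinates. The acceptance probabilities and risks of both criteria converge as $\delta\to0$. Replacing the competitor by its conditional expectation given the new rows makes it a function of those rows alone, with the same acceptance probability and risks.

(ii) Let $K$ be the acceptance region of $\varphi$, with probability $p\le1/2$. Suppose that a competitor improves all risks by a factor $\lambda$. Its risk on a checked row is at most $a_m/\lambda$. Proposition \ref{prop:soft}(i) then provides a criterion $\psi=\exp(-\sum_m\alpha_mt_m^2)$ with $\E[\psi]\ge p$. Under $\psi$, each checked row is centered normal with variance at most $ea_m/\lambda$. The normal tail bound and a union bound give
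\[
\Pr(\Z\in K/2)\ge\E[\psi I(\Z\in K/2)]\ge p\big\{1-2M\exp(-\lambda/(8e))\big\}.
\]
On the other hand, \eqref{eq:tail} with $\zeta=\max_mt_m^2/a_m$ and $\theta=1/2$ gives
\[
\Pr(\Z\in K/2)\le1-(1-p)^{2/3}\le3p/4.
\]
The last inequality holds at $p=0$ and $p=1/2$, and between them by convexity. Hence $2M\exp(-\lambda/(8e))\ge1/4$, that is, $\lambda\le8e\log(8M)$.
\end{proof}

\end{document}
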